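# On the Optimality of Random Centers in High-Dimensional $k$-Means

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much is gained by optimizing the centers in $k$-means, compared with drawing them independently from a well-chosen distribution. For Gaussian data of large effective dimension, we show that the gain vanishes: $(1+o(1))k$ i.i.d. centers have expected cost no larger than the best $k$ centers. The result covers standard Gaussian process models, including Brownian motion. For isotropic data, we compute the optimal cost through its constant-order term. It follows that Zador's constant, which governs the cost of $k$-means on $\mathbb R^d$ as $k\to\infty$, satisfies $2\pi e\,Q_d=d+\log(\pi d)-2\gamma+o(1)$, where $\gamma$ is Euler's constant. This closes the gap between Zador's classical bounds in favor of the upper one. The main tool is an inequality stating that arbitrarily correlated rare Gaussian half-spaces cover essentially no more than independent ones.

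## 1 Introduction

The $k$-means objective is the standard criterion for clustering and for learning a codebook. Given a random vector $X$ in a Hilbert space, the best achievable cost is
$$\mathrm{opt}_k=\inf_{|A|\le k}\ \mathbb E\min_{c\in A}\|X-c\|^2 .$$
A much simpler way to obtain centers is to choose a distribution $\pi$ and sample from it. The best cost of this method is
$$\mathrm{rand}_k=\inf_\pi\ \mathbb E\min_{i\le k}\|X-C_i\|^2,\qquad C_1,\dots,C_k\sim_{\mathrm{iid}}\pi ,$$
where the centers are independent of $X$. Independent centers clump together and leave holes, and in low dimension careful placement does better. We ask whether this advantage survives in high dimension.

The question goes back to Zador's work in the 1960s (Zador, 1982). If $X$ has a density $f$ on $\mathbb R^d$ and a finite moment of order greater than two, then
$$\lim_{k\to\infty}k^{2/d}\,\mathrm{opt}_k=Q_d\,\|f\|_{d/(d+2)},\tag{1}$$
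where $Q_d$ depends only on $d$ (Graf and Luschgy, 2000, Theorem 6.2). Zador bounded $Q_d$ from below by treating every cluster as a ball, and from above by using i.i.d. centers. As $d\to\infty$, his bounds read
$$d+\log(\pi d)-2+o(1)\ \le\ 2\pi e\,Q_d\ \le\ d+\log(\pi d)-2\gamma+o(1).\tag{2}$$
Since the cost scales as $k^{-2/d}$, the gap in (2) corresponds to a factor $e^{1-\gamma}\approx1.53$ in the number of centers. These bounds therefore leave open whether optimization saves a third of the centers or none of them.

### 1.1 Our Contribution

We show that, asymptotically, it saves none. Let $X$ be Gaussian, and let $d$ be the number of covariance eigenvalues above the reverse water-filling level at rate $\log k$. Under a mild condition on these eigenvalues, Theorem 1 gives, for all large $d$,
$$\mathrm{rand}_{n}\le\mathrm{opt}_k\qquad\text{whenever}\qquad n\ge(1+5d^{-1/5})\,k .$$
The ambient dimension may be infinite, and $k$ may be arbitrarily large relative to $d$.

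We then use this comparison to obtain lower bounds for arbitrary centers. Theorem 2 evaluates $k^{2/d}\mathrm{opt}_k$ for $N(0,I_d)$ up to an additive $o(1)$, uniformly over all rates $(\log k)/d$ bounded away from zero. Corollary 1 deduces that the upper bound in (2) is an equality. By (1), this conclusion is not restricted to Gaussian data.

### 1.2 Related Works

Conway and Sloane (1985) conjectured a lower bound on $Q_d$ that is stronger than the ball bound. Ordentlich (2025) showed that random lattices come within a factor $1+O(1/d)$ of the ball bound. To our knowledge, the constant term in (2) had not been determined.

In lossy source coding, Zhang, Yang and Wei (1997) identified the logarithmic redundancy term for finite alphabets. Kostina and Verdú (2012) developed finite-blocklength bounds for the probability of excess distortion. Our change of measure (4) is the standard one from this literature. For Gaussian processes, Dereich et al. (2003) related quantization to small ball probabilities. Luschgy and Pagès (2004, 2014) obtained the leading term of $\mathrm{opt}_k$ for regularly varying spectra. Their result determines the *logarithm* of the number of centers needed for a given cost up to a factor $1+o(1)$. Our comparison is at the level of the number itself.

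The closest geometric work concerns partial coverings. Erdős, Few and Rogers (1964) showed that equal balls in high dimension must overlap substantially before they cover most of space. Hoehner and Kur (2025) study the optimality of random partial coverings of the sphere.

Our half-space inequality is a one-sided, approximate counterpart of the inequality of Šidák (1967) for symmetric slabs. Its proof uses the normal comparison method of Plackett (1954), Slepian (1962) and Berman (1964). Two ideas from spin glass theory are related. Invariance under small Gaussian perturbations leads to Poisson statistics (Ruzmaikina and Aizenman, 2005; Arguin and Aizenman, 2009), and negative overlaps can often be neglected (Talagrand, 2011). We do not use the theorems from these last three works.

## 2 Preliminaries

### 2.1 Notation

Logarithms are natural, and $t_+=\max(t,0)$. We write $\varphi_v$ for the density of $N(0,v)$ and set $\varphi=\varphi_1$. The Hilbert space norm is $\|\cdot\|$, and the Euclidean norm on $\mathbb R^d$ is $|\cdot|$. Products and square roots of vectors are taken coordinatewise.

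### 2.2 Distribution of the Data

Let $X$ be a nonzero centered Gaussian vector in a real separable Hilbert space, with covariance eigenvalues $\lambda_1\ge\lambda_2\ge\cdots\ge0$. We work in the Karhunen–Loève basis, so the coordinates $X_j\sim N(0,\lambda_j)$ are independent.

For $k\ge2$, define the *water level* $\sigma^2\in(0,\lambda_1)$ and the *effective dimension* $d$ by
$$\frac12\sum_j\Big(\log\frac{\lambda_j}{\sigma^2}\Big)_+=\log k,\qquad d=\#\{j:\lambda_j>\sigma^2\}.$$

### 2.3 Problem Setting and Goal

Shannon's distortion-rate bound states that $\mathrm{opt}_k\ge\sum_j\min(\lambda_j,\sigma^2)$. The derivative of the right side with respect to $\log k$ is $-2\sigma^2$. So a constant factor in the number of centers corresponds to an additive term of order $\sigma^2$ in the cost.

Our goal is to compare $\mathrm{rand}_k$ with $\mathrm{opt}_k$ to within $o(\sigma^2)$, although both are at least $d\sigma^2$. We require that the first $d$ eigenvalues do not nearly all sit at the water level.

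**Assumption 1.** For a fixed $\kappa>0$, we have $\sum_{j\le d}(1-\sigma^2/\lambda_j)^2\ge\kappa d$.

## 3 Upper Bounds for Random Centers

**Theorem 1 (Upper Bound).** *For every $\kappa>0$ there are constants $d_0$ and $C$ with the following property. If Assumption 1 holds and $d\ge d_0$, then*
$$\mathrm{rand}_n\le\mathrm{opt}_k\qquad\text{for all }n\ge(1+5d^{-1/5})k,$$
*and*
$$0\le\mathrm{rand}_k-\mathrm{opt}_k\le C\sigma^2d^{-1/4}\log^6d .$$

### 3.1 The Sampling Distribution

The proof converts any set $A$ of $k$ centers into a sampling distribution. After discarding centers that are too far from the origin to be useful, we pick a center at random and add a small Gaussian perturbation to its first $d$ coordinates. The variance of the perturbation is of order $\sigma^2d^{-3/4}$ per coordinate. With probability $2/d$, we instead sample from one of two fixed Gaussian distributions, which protect against rare large errors.

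### 3.2 Sketch of a Proof of Theorem 1

The main ingredient is the following inequality, which places no condition on the correlations. It is proved in Appendix A.

**Proposition 1.** *Let $(Z_a)$ be finitely many jointly Gaussian variables with positive variances. Suppose that $p_a=\mathbb P(Z_a>t_a)\le e^{-T}$ for every $a$, where $T\ge3$. Then*
$$\mathbb P(Z_a\le t_a\text{ for all }a)\ \ge\ \exp\Big(-\sum_ap_a\Big)-\frac{2\log^3T}{T}.$$

To apply it, we perturb $X$ slightly in a way that preserves its distribution. Given the original point, the event that a particular center is close to the perturbed point is nearly a half-space in the perturbation. Each such event has small conditional probability. By Proposition 1, the centers would do essentially as well if these events came from a Poisson process.

We then show that perturbing the *centers* produces nearly the same probabilities as perturbing the data point. Sampling the perturbed centers independently therefore realizes this Poisson process. The full proof is in Appendix B.

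### 3.3 Examples of Covariance Kernels

Suppose that all eigenvalues are positive and that $\lambda_{2j}\le\theta\lambda_j$ for some $\theta<1$ and all large $j$. Then $d\to\infty$ as $k\to\infty$. Eventually $\sigma^2<\lambda_d\le\theta\lambda_j$ for every $j\le d/2$, so Assumption 1 holds with $\kappa=(1-\theta)^2/3$. Hence the numbers of random and optimized centers needed to reach a given cost have ratio tending to one as the cost tends to zero.

#### 3.3.1 Brownian Motion

Here $\lambda_j=\pi^{-2}(j-\frac12)^{-2}$ and $d\sim\log k$. Random sampling needs at most a fraction $O((\log k)^{-1/5})$ of additional centers.

#### 3.3.2 Matérn-Type Fields

For the covariance $(I-\Delta)^{-\nu}$ on the $p$-dimensional torus, with $2\nu>p$, the eigenvalues are asymptotic to a multiple of $j^{-2\nu/p}$. Thus $d\sim(p/\nu)\log k$, and the same bound holds.

#### 3.3.3 RBF Kernel

On $\mathbb R$ with a Gaussian base measure, the eigenvalues form a geometric sequence (Rasmussen and Williams, 2006, Section 4.3.1). Then $d$ has order $\sqrt{\log k}$, and the additional fraction is $O((\log k)^{-1/10})$.

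### 3.4 Comparison to Randomized Seeding

Guarantees for seeding methods such as $k$-means++ (Arthur and Vassilvitskii, 2007) hold for all data sets and lose a multiplicative factor in the cost. For an isotropic Gaussian, even a constant factor in the cost corresponds to a factor $e^{\Theta(d)}$ in the number of centers. Theorem 1 works on a much finer scale, for a restricted class of distributions.

The theorem also gives a convex approximation to $k$-means. The cost of $k$ samples from $\pi$ is
$$\int_0^\infty\mathbb E\big(1-\pi\{c:\|X-c\|^2\le t\}\big)^k\,dt,$$
which is convex in $\pi$.

## 4 Lower Bounds for Optimized Centers

Theorem 1 transfers lower bounds from i.i.d. centers to arbitrary centers. For isotropic data, the convex problem above can be solved to the required precision.

**Theorem 2 (Sharp Cost).** *Fix $\kappa\in(0,1)$ and let $X\sim N(0,I_d)$. Put $y=k^{-2/d}$ and $\alpha=\min\{1,\frac{1-y}{2y}\}$. As $d\to\infty$, uniformly over all $k$ with $y\le1-\kappa$,*
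$$\mathrm{opt}_k=y\Big[d+\log\big(\pi d(1-y)^2\big)+\alpha-\log\alpha-2\gamma+o(1)\Big].$$

The formula changes form at $y=1/3$. For $y\ge1/3$, it is attained by uniform random centers on a single sphere. For $y<1/3$, the construction also randomizes the radii.

**Corollary 1.** *As $d\to\infty$, we have $2\pi e\,Q_d=d+\log(\pi d)-2\gamma+o(1)$.*

Both statements are proved in Appendix C.

## 5 Discussion and Future Work

We have shown that, for Gaussian data of large effective dimension, coordinating the positions of the centers saves only a vanishing fraction of them.

Several questions remain. We have not optimized the exponent $1/5$ or the threshold $d_0$, and our results do not determine $Q_d$ in any fixed dimension. For non-isotropic spectra, our sampling distribution is built from a good set of centers, and we have not evaluated the constant term of the cost. Solving the convex problem of Section 3.4 for Brownian motion would provide both an explicit sampler and this constant.

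## Appendix A. Proof of Proposition 1

Normalize each $Z_a$ to be standard normal, and let $\rho_{ab}$ be the correlations. Since $p_a\le e^{-3}$, we have $t_a\ge1$. Put $\Lambda=\sum_ap_a$. If $\Lambda>\log T$, the claimed lower bound is negative, so assume that $\Lambda\le\log T$.

Let $(\xi_a)$ be independent standard normal variables, independent of $Z$. Define
$$F(s)=\mathbb P\big(\sqrt s\,Z_a+\sqrt{1-s}\,\xi_a\le t_a\text{ for all }a\big),\qquad\epsilon=\frac{2\log T}{T}\in(0,1).$$
The function $F$ is continuous on $[0,1]$. We first bound $F(1-\epsilon)$ and then pass to $F(1)$.

### A.1 Bounding $F(1-\epsilon)$

Let $P_a=\mathbb P(\sqrt{1-\epsilon}\,Z_a+\sqrt\epsilon\,\xi_a>t_a\mid Z)$, so that $\mathbb EP_a=p_a$. Gaussian hypercontractivity (Nelson, 1973) states that the noise operator with correlation $r$ is a contraction from $L^{1+r^2}$ to $L^2$. With $r^2=1-\epsilon$, it gives
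$$\mathbb EP_a^2\le p_a^{2/(2-\epsilon)}\le p_ae^{-\epsilon T/2}=p_a/T .$$
For $p\in[0,1]$ we have $0\le e^{-p}-(1-p)\le p^2/2$. Replacing the factors one at a time and applying Jensen's inequality yields
$$F(1-\epsilon)=\mathbb E\prod_a(1-P_a)\ge\mathbb Ee^{-\sum_aP_a}-\frac12\sum_a\mathbb EP_a^2\ge e^{-\Lambda}-\frac{\Lambda}{2T}.$$

### A.2 Passing to $F(1)$

Let $\psi_r$ be the standard bivariate normal density with correlation $r$. Plackett's identity states that the derivative of a Gaussian orthant probability in its $(a,b)$ correlation $r$ equals $\psi_r(t_a,t_b)$ times the probability of the remaining constraints, given that coordinates $a,b$ equal $t_a,t_b$. Therefore, for $s<1$,
$$F'(s)\ge-\sum_{a<b:\ \rho_{ab}<0}|\rho_{ab}|\,\psi_{s\rho_{ab}}(t_a,t_b).$$

For $-1<r\le0$ and $t,t'\ge1$,
$$\partial_r\log\psi_r(t,t')=\frac{r}{1-r^2}+\frac{(t-rt')(t'-rt)}{(1-r^2)^2}\ge0 .$$
So each term of the sum is nonincreasing in $s$. Using Plackett's identity for two variables, we obtain, for $\rho_{ab}<0$,
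$$\begin{aligned}\int_{1-\epsilon}^1|\rho_{ab}|\psi_{s\rho_{ab}}(t_a,t_b)\,ds&\le\epsilon\int_0^1|\rho_{ab}|\psi_{s\rho_{ab}}(t_a,t_b)\,ds\\&=\epsilon\big(p_ap_b-\mathbb P(Z_a>t_a,Z_b>t_b)\big)\le\epsilon p_ap_b .\end{aligned}$$
Summing over pairs gives
$$F(1)\ge e^{-\Lambda}-\frac\Lambda{2T}-\frac{\epsilon\Lambda^2}2\ge e^{-\Lambda}-\frac{2\log^3T}T.\qquad\blacksquare$$

## Appendix B. Proof of Theorem 1

Rescale so that $\sigma^2=1$. Throughout, $d$ is sufficiently large, and all implicit constants depend only on $\kappa$. We call a quantity *negligible* if it is $O_m(d^{-m})$ for every $m$. Set
$$L=\log^3d,\qquad\epsilon=d^{-3/4},\qquad\delta=L^2d^{-1/4}.$$

We use the following case of Bernstein's inequality. Let $\xi\in\mathbb R^d$ have independent Gaussian coordinates of variance at most $2$, with $|\mathbb E\xi|\le1$. If $|v|\le3\sqrt d$, $w\in[0,1]^d$ and $0\le t\le\sqrt d$, then each of $\langle v,\xi\rangle$ and $\sum_jw_j\xi_j^2$ deviates from its mean by more than $t\sqrt d$ with probability at most $2e^{-\Omega(t^2)}$.

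### B.1 Rewriting the Cost

For $j\le d$, put $y_j=1/\lambda_j$ and $g_j=1-y_j$, and let $G_r=\sum_{j\le d}g_j^r$. The definition of the water level and Assumption 1 give
$$\prod_{j\le d}\lambda_j=k^2,\qquad\lambda_1\le k^2,\qquad2\log k\ge G_1\ge G_2\ge\kappa d .$$
Expressions involving $|\cdot|$, $y$ or $g$ refer to the first $d$ coordinates.

Define the *score* of a center $c$ at a point $x$ by
$$S_c(x)=\langle x,c\rangle-\frac12\|c\|^2-\frac12\sum_{j\le d}g_jx_j^2 ,$$
and write $M_A(x)=\max_{c\in A}S_c(x)$. Then
$$\mathbb E\min_{c\in A}\|X-c\|^2=\sum_j\min(\lambda_j,1)-2\,\mathbb EM_A(X).\tag{3}$$
If $c_j=0$ for all $j>d$, then $2S_c(x)=\sum_{j\le d}y_jx_j^2-|x-c|^2$.

Completing the square shows that, for every nonnegative function $f$ of the first $d$ coordinates,
$$\mathbb E\big[e^{S_c(X)}f(X)\big]=\frac{w_c}{k}\,\mathbb Ef(c+\xi),\qquad\xi\sim N(0,I_d),\tag{4}$$
where $w_c=\exp\big(-\frac12\sum_{j>d}(1-\lambda_j)c_j^2\big)\le1$. In particular, if $|A|\le k$, then
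$$\mathbb E\sum_{c\in A}e^{S_c(X)}\le1,\qquad\mathbb P(M_A(X)>s)\le e^{-s}.\tag{5}$$

### B.2 Controlling the Lower Tail

Let $\pi'=\bigotimes_{j\le d}N(0,\lambda_j-1)$ and $\pi''=\bigotimes_{j\le d}N(0,16\lambda_j)$, with all later coordinates set to zero.

**Lemma 1.** *Suppose $\int\|c\|^2\,d\pi_1\le k^5$, and put*
$$\pi=(1-2/d)\,\pi_1+\pi'/d+\pi''/d .\tag{6}$$
*Let $M=\max_{i\le n}S_{C_i}(X)$, where $n\ge k$ and $C_i\sim_{\mathrm{iid}}\pi$. Then $\mathbb E(-L-M)_+$ is negligible.*

*Proof.* It suffices to take $n=k$. With probability at least $1-2e^{-k/(8d)}$, each of $\pi'$ and $\pi''$ supplies at least $k/(2d)$ centers. The complementary event contributes negligibly, since $k\ge e^{\kappa d/2}$ and $\mathbb E|S_{C_1}(X)|\le k^{O(1)}$ under each mixture component. We may thus condition on component labels with these counts. By Cauchy–Schwarz, it is enough to show that $\mathbb P(M\le-L)$ is negligible and that $\mathbb E(-M)_+^2\le d^{O(1)}$.

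*The probability bound.* Except on an event of negligible probability, $X=x$ satisfies
$$\Big|\sum_jg_jy_jx_j^2-G_1\Big|\le\sqrt d\log d .$$
Fix such an $x$. Completing the square shows that $ke^{S_c(x)}\pi'(dc)$ is the law of $C=gx+\sqrt g\,\zeta$, where $\zeta\sim N(0,I_d)$. Write $\zeta=r\theta$, with $\theta$ uniform on the unit sphere and independent of $r$. Then
$$S_C(x)=\frac12\sum_jg_jy_jx_j^2+r\langle y\sqrt g\,x,\theta\rangle-\frac{r^2}2\sum_jg_j\theta_j^2 .$$
We have $|y\sqrt g\,x|^2\le2d$ and $\operatorname{Var}(\sum_jg_j\theta_j^2)\le2/d$. By Chebyshev's inequality, with probability at least $1/2$,
$$|\langle y\sqrt g\,x,\theta\rangle|\le3,\qquad\Big|\sum_jg_j\theta_j^2-G_1/d\Big|\le3/\sqrt d .$$

For such $\theta$, the score at $r=\sqrt d$ is $O(\sqrt d\log d)$. Its derivative in $r$ lies in $[-2\sqrt d,-\kappa\sqrt d/2]$ whenever $r=\sqrt d+O(\log d)$. Hence the score lies in $(-L,-L+1)$ on an interval of radii of length at least $1/(2\sqrt d)$, located within $O(\log d)$ of $\sqrt d$. The density of $r$ on this interval is at least $e^{-O(\log^2d)}$.

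Undoing the change of measure gives
$$k\,\pi'\{c:S_c(x)>-L\}\ge e^{L-O(\log^2d)} .$$
So the probability that $k/(2d)$ samples all miss this set is negligible.

*The moment bound.* Fix any $x$ and let $B=\max_{j\le d}e^{y_jx_j^2/32}$. For $u\ge6B$, put $J=\{j:\lambda_j>u^2\}$. If $C\sim\pi''$ and $j\in J$, then
$$\mathbb P(|C_j-x_j|\le u)\ge e^{-y_jx_j^2/32}\,\mathbb P(|C_j|\le u)\ge\frac{u}{6B\sqrt{\lambda_j}} .$$
If $J$ is nonempty, these events hold simultaneously with probability at least $u/(6Bk)$.

On the remaining coordinates $j\le d$, we have $|x_j|\le u\sqrt{32\log B}\le u^2$. Independently of the preceding events, the sum of $C_j^2$ over these coordinates is at most $16du^4$ with probability at least $1-u^{-2}$. Together, these events imply $|x-C|\le5\sqrt d\,u^2$.

Treating empty and nonempty $J$ separately, we find that $m\ge k/(2d)$ samples from $\pi''$ satisfy
$$\mathbb P\Big(\min_i|x-C_i|>5\sqrt d\,u^2\Big)\le e^{-u/(24dB)}+u^{-2m}.$$
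Integrating gives $\mathbb E\min_i|x-C_i|^4=O(d^{10}B^8)$. Finally, $\mathbb EB^8\le\sqrt2\,d$ when $x$ is replaced by $X$, and $-M\le\frac12\min_i|X-C_i|^2$, where the minimum is over these samples. $\blacksquare$

### B.3 Perturbing the Data Point

Fix a nonempty set $A$ with $|A|\le k$. Let $\rho_j=\sqrt{1-\epsilon y_j}$, and define
$$X'_j=\rho_jX_j+\sqrt\epsilon\,\zeta_j\quad(j\le d),\qquad X'_j=X_j\quad(j>d),$$
where $\zeta\sim N(0,I_d)$ is independent of $X$. The pair $(X,X')$ is exchangeable. Write $\bar x=\mathbb E[X'\mid X=x]$.

For a center $c$, put $b=yc\in\mathbb R^d$. Let
$$A_0=\{c\in A:\ |b|\le3\sqrt d,\ \|c\|\le k^2\}.$$
Call $c\in A_0$ *good for $x$* if, with $\xi=(x_j-c_j)_{j\le d}$, the five quantities
$$\langle b,\xi\rangle,\qquad\langle gb,\xi\rangle,\qquad\sum_jg_j^r(\xi_j^2-1)\quad(r=0,1,2)\tag{7}$$
all have absolute value at most $L\sqrt d$. Denote the set of these centers by $A(x)$.

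**Lemma 2.** *The probability that some $c\in A\setminus A(X)$ has $S_c(X')>-2L$ is negligible.*

*Proof.* If $\|c\|>k^2$, this score requires $\langle X',c\rangle>\|c\|^2/4$. Since $\lambda_1\le k^2$, the probability is at most $e^{-k^2/32}$ for each such center.

Next suppose that $|b|>3\sqrt d$. The event $|yX'|>\frac32\sqrt d$ has negligible probability and does not depend on $c$. Outside it, $|X'-c|\ge|yX'-b|>\frac32\sqrt d$. By (4), the probability that this distance bound holds together with $S_c(X')>-2L$ is at most $k^{-1}e^{2L-\Omega(d)}$.

Finally, let $c\in A_0$ and apply (4) to $X'$. Under the new measure, the first $d$ coordinates of $X'$ are $c+\xi'$, with $\xi'$ standard normal. The conditional law of $X$ given $X'$ is unchanged. By exchangeability,
$$X_j-c_j=\rho_j\xi'_j+\sqrt\epsilon\,\zeta'_j-(1-\rho_j)c_j ,$$
with $\zeta'$ an independent standard normal vector. These coordinates are independent, with variances $1+\epsilon g_j$ and means bounded by $\epsilon|b_j|$ in absolute value. Every quantity in (7) therefore has mean $O(\epsilon d)=o(\sqrt d)$. Bernstein's inequality gives
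$$\mathbb P\big(c\notin A(X),\ S_c(X')>-2L\big)\le k^{-1}e^{2L-\Omega(L^2)} .$$
A union bound over $A$ finishes the proof. $\blacksquare$

Now define
$$U_c=S_c(\bar X)+\sqrt\epsilon\sum_{j\le d}(c_j-g_j\bar X_j)\zeta_j-\frac\epsilon2G_1 .$$
Given $X$, these variables are jointly Gaussian. Moreover,
$$S_c(X')-U_c=-\frac\epsilon2\sum_jg_j(\zeta_j^2-1).\tag{8}$$
The right side does not depend on $c$, and it exceeds $\delta$ with negligible probability.

For $c\in A_0$, set
$$\tau_c=\epsilon(|b|^2+G_2)\in[\kappa d^{1/4},\,10d^{1/4}].$$
We claim that, for $c\in A(x)$,
$$\mathbb E[U_c\mid X=x]=S_c(x)-\frac{\tau_c}2+O(\delta/L),\qquad\operatorname{Var}(U_c\mid X=x)=\tau_c+O(\delta/L).\tag{9}$$
Indeed, on the first $d$ coordinates we have $c-gx=b-g\xi$ and $yx=(b-g\xi)+\xi$. Both vectors have norm $O(\sqrt d)$. Also, $\bar x_j-x_j=-\frac\epsilon2y_jx_j(1+O(\epsilon))$. Expanding the quadratic function $S_c$ and using (7),
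$$\begin{aligned}S_c(\bar x)-S_c(x)&=-\frac\epsilon2\Big(|b-g\xi|^2+\langle b,\xi\rangle-\sum_jg_j\xi_j^2\Big)+O(\epsilon^2d)\\&=-\frac\epsilon2\big(|b|^2+G_2-G_1\big)+O(\epsilon L\sqrt d).\end{aligned}$$
The conditional variance is $\epsilon|c-g\bar x|^2=\epsilon|b-g\xi|^2+O(\epsilon^2d)$. Since $\epsilon L\sqrt d=\delta/L$, this proves (9).

Fix $t\ge-2L$. By (5), we have $M_A(X)\le L$ except with negligible probability. On this event, (9) gives $\mathbb P(U_c>t\mid X)\le e^{-\tau_c/9}$ for every $c\in A(X)$. Apply Proposition 1 conditionally on $X$, with $T=\kappa d^{1/4}/9$. Together with Lemma 2, equation (8) and the fact that $X'$ has the law of $X$, this gives
$$\mathbb P(M_A(X)\le t+\delta)\ \ge\ \mathbb E\exp\Big(-\sum_{c\in A(X)}\mathbb P(U_c>t\mid X)\Big)-O(\delta/L).\tag{10}$$

### B.4 Perturbing the Centers

For $c\in A_0$, obtain $\tilde c$ by adding $N(0,(\tau_c/d)I_d)$ noise to the first $d$ coordinates of $c$. Let $\pi_1$ be $\frac1k\sum_{c\in A_0}\mathrm{Law}(\tilde c)$, with any remaining mass placed at the origin. This distribution satisfies the hypothesis of Lemma 1.

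**Lemma 3.** *If $c\in A(x)$, $t\ge-2L$ and $0\le\eta\le1$, then*
$$\mathbb P(U_c>t\mid X=x)\le e^{4\eta}\,\mathbb P\big(S_{\tilde c}(x)>t+\eta-\delta\big)+e^{S_c(x)-\Omega(L^2)} .$$

*Proof.* Let $Z\sim N(0,1)$ and $W\sim\chi^2_{d-1}$ be independent. Decompose the noise in $\tilde c$ along $\xi=(x_j-c_j)_{j\le d}$ and its orthogonal complement. Then $S_{\tilde c}(x)$ has the law of $\Psi(Z,W)$, where
$$\Psi(z,w)=S_c(x)+v_2z-\frac{\tau_c}{2d}(z^2+w),\qquad v_2^2=\frac{\tau_c|\xi|^2}d=\tau_c+O(\delta/L).$$
By (9), we may realize the conditional law of $U_c$ as
$$U=S_c(x)-\tau_c/2+O(\delta/L)+v_1Z,\qquad v_1^2=\tau_c+O(\delta/L).$$
In particular, $|v_1-v_2|=O(\delta/(L\sqrt{\tau_c}))$.

Let $\mathcal E=\{|Z|\le3\sqrt{\tau_c},\ |W-d|\le L\sqrt d\}$. On this event,
$$\Psi(Z+\eta/v_2,W)=U+\eta+O(\delta/L)\ge U+\eta-\delta .$$
For $|z|\le3\sqrt{\tau_c}$, we also have $\varphi(z)\le e^{4\eta}\varphi(z+\eta/v_2)$. A change of variables yields
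$$\mathbb P(U>t,\ \mathcal E)\le e^{4\eta}\,\mathbb P\big(\Psi(Z,W)>t+\eta-\delta\big).$$

On the complement, Markov's inequality and a Gaussian change of measure give
$$\begin{aligned}\mathbb P(U>t,\ \mathcal E^c)&\le e^{2L}\,\mathbb E[e^U\mathbf 1_{\mathcal E^c}]\\&\le e^{2L+S_c(x)+1}\Big(\mathbb P(|Z+v_1|>3\sqrt{\tau_c})+\mathbb P(|W-d|>L\sqrt d)\Big).\end{aligned}$$
This is at most $e^{S_c(x)-\Omega(L^2)}$. $\blacksquare$

### B.5 Combining the Bounds

Fix $0\le\eta\le1$ and $n\ge e^{4\eta}k$. Define $\pi$ by (6), and let $M$ be as in Lemma 1. For $s\in[-L,L]$, put
$$\Lambda_s(x)=e^{4\eta}k\,\pi_1\{c:S_c(x)>s\}.$$
Independence of the sampled centers gives
$$\mathbb P(M\le s)\le\mathbb Ee^{-(1-2/d)\Lambda_s(X)}\le\mathbb Ee^{-\Lambda_s(X)}+2/d .$$

Take $t=s-\eta+\delta$ and sum Lemma 3 over $A(X)$. The additive errors have negligible expectation by (5). Since $u\mapsto e^{-u}$ is $1$-Lipschitz on $[0,\infty)$, inequality (10) implies
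$$\mathbb P(M\le s)\le\mathbb P\big(M_A(X)+\eta-2\delta\le s\big)+O(\delta/L).$$

Integrate this inequality over $[-L,L]$. The lower tail of $M$ is controlled by Lemma 1, and the upper tail of $M_A(X)$ by (5). We obtain
$$\mathbb EM\ge\mathbb EM_A(X)+\eta-O(\delta).$$
Since $A$ was arbitrary, (3) gives
$$\mathrm{rand}_n\le\mathrm{opt}_k-2\eta+O(d^{-1/4}\log^6d).$$
The choice $\eta=d^{-1/5}$ proves the first claim of Theorem 1, because $e^{4\eta}\le1+5\eta$ for large $d$. The choice $\eta=0$ proves the second, since $\mathrm{rand}_k\ge\mathrm{opt}_k$ by definition. $\blacksquare$

## Appendix C. Proofs of Theorem 2 and Corollary 1

For $N(0,I_d)$, the water level is $y$, and Assumption 1 holds with constant $\kappa^2$. By Theorem 1, it suffices to evaluate $\mathrm{rand}_k$. We keep the conventions of Appendix B and rescale to $X\sim N(0,I_d/y)$. Put
$$g=1-y,\qquad a=\frac g{2y},\qquad K=\frac{\sqrt2}{g\sqrt d},\qquad F_*=\varphi_{1/\alpha},$$
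so that $\alpha=\min(1,a)\ge\kappa/2$.

Let $M$ be the maximum score of $k$ i.i.d. centers from $\pi$. We will prove that
$$\sup_\pi\mathbb EM=\gamma+\log K+\int\varphi\log F_*+o(1).\tag{11}$$
The integral equals $-\frac12\log(2\pi/\alpha)-\frac\alpha2$. Substituting (11) into (3) and undoing the scaling then gives Theorem 2.

All estimates below are uniform in $y$. The notation $\tilde O$ hides powers of $\log d$.

### C.1 The Distribution of One Score

Fix $c$ and write $\xi=X-c$. Define $u,z,w,\theta$ by
$$y|X|^2=d+u\sqrt{2d},\quad y|c|^2=g(d+z\sqrt{2d}),\quad|\xi|^2=d+w\sqrt{2d},\quad\theta=\frac{\sqrt d\,\langle\xi,c\rangle}{|\xi||c|},$$
with $\theta=0$ if $c=0$. Then
$$S_c(X)=\sqrt{d/2}\,(u-w),\qquad u=gz+yw+\beta\theta,\tag{12}$$
where
$$\beta=\sqrt{2yg\,\big(1+z\sqrt{2/d}\big)\big(1+w\sqrt{2/d}\big)} .$$

Consider the region where $|u|\le\log d$, $|\theta|\le L$, and the score $s$ lies in $[-L,L]$. There (12) gives $w=u+\tilde O(d^{-1/2})$. Since $g\ge\kappa$, it also forces $z=\tilde O(1)$. It follows that $\beta=\sqrt{2yg}\,(1+\tilde O(d^{-1/2}))$ and
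$$\theta=\frac{g(u-z)+y(u-w)}\beta=\sqrt a\,(u-z)+\tilde O(d^{-1/2}).$$

Under the tilted measure in (4), $w$ and $\theta$ are independent. The density $f$ of $w$ is the standardized chi-square density, which is also the density of $u$ under the original measure. The density $h$ of $\theta$ is proportional to $(1-\theta^2/d)_+^{(d-3)/2}$. By Stirling's formula, both densities equal $(1+o(1))\varphi$ at arguments of size $\tilde O(1)$.

The Jacobian of $(u,s)\mapsto(w,\theta)$ has absolute value $\sqrt{2/d}/\beta$. So, under the original measure and on the region above, the conditional density of the score given $u$ is
$$\frac{e^{-s}}k\cdot\frac{\sqrt{2/d}}\beta\cdot\frac{f(w)h(\theta)}{f(u)}=(1+o(1))\,\frac{Ke^{-s}}k\,\varphi_{1/a}(u-z).\tag{13}$$
If $|u|\le\log d$, $|s|\le L$ and $\sqrt a\,|u-z|\le L/2$, the same calculation shows that $|\theta|\le L$ holds automatically.

### C.2 The Upper Bound in (11)

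Fix any $\pi$, and let $F(u)=\int\varphi_{1/a}(u-z(c))\,\pi(dc)$. Let $M'$ be the maximum of $-L$ and the scores of those centers for which $|S_c(X)|\le L$ and $|\theta|\le L$.

By (4), the probability that some center has score above $-L$ and $|\theta|>L$ is at most $e^{L-\Omega(L^2)}$. The event $|u|>\log d$ also has negligible probability. Using (5) and Cauchy–Schwarz on the exceptional events, we get
$$\mathbb EM\le\mathbb E\big[M'\mathbf 1_{\{|u|\le\log d\}}\big]+o(1).$$

For $|u|\le\log d$ and $s\ge-L$, equation (13) and Jensen's inequality over the direction of $X$ give
$$\mathbb P(M'\le s\mid u)\ge\Big(1-\frac{\Lambda(u)e^{-s}}k\Big)_+^k\ge\exp\big(-\Lambda(u)e^{-s}\big)-\frac1k ,$$
where $\Lambda(u)=(1+o(1))K\big(F(u)+F_*(u)/d\big)$.

The function $s\mapsto\exp(-\Lambda e^{-s})$ is the distribution function of a Gumbel variable with mean $\gamma+\log\Lambda$. The added term $F_*/d$ ensures that $\log\Lambda(u)\ge-O(\log^2d)$, so truncation at $-L$ changes this mean by $o(1)$. Hence
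$$\mathbb E[M'\mid u]\le\gamma+\log\big(KF_*(u)\big)+\log\Big(\frac{F(u)}{F_*(u)}+\frac1d\Big)+o(1).\tag{14}$$

For every $z$,
$$\int\frac{\varphi_{1/a}(u-z)}{F_*(u)}\,\varphi(u)\,du\le1 .$$
Indeed, the integral equals $1$ if $a\ge1$, and equals $e^{-a(1-a)z^2/2}$ if $a<1$. Since $\log v\le v-1$ and $f=(1+o(1))\varphi$ on $|u|\le\log d$, the last logarithm in (14) contributes at most $o(1)$ in expectation. Averaging (14) proves the upper bound in (11).

### C.3 The Lower Bound in (11)

Let $\pi_1$ choose a uniform direction and an independent radius with
$$y|c|^2=g\big(d+z\sqrt{2d}\big)_+,\qquad z\sim N\big(0,(1-1/a)_+\big).$$
It satisfies the hypothesis of Lemma 1. Define $\pi$ by (6).

We have $\mathbb E_z\varphi_{1/a}(u-z)=F_*(u)$. If the law of $z$ is reweighted by $\varphi_{1/a}(u-z)/F_*(u)$, then $\sqrt a\,(u-z)$ is Gaussian with variance at most $1$ and mean at most $|u|$ in absolute value. For $|u|\le\log d$, the restriction $\sqrt a\,|u-z|\le L/2$ therefore loses only an $o(1)$ fraction of this expectation.

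Rotation invariance and (13) now give, for $|u|\le\log d$ and $-L\le s\le L/2$,
$$\mathbb P(M\le s\mid X)\le\exp\big(-(1-o(1))KF_*(u)e^{-s}\big).$$
Here $\log(KF_*(u))=O(\log^2d)=o(L)$, so the corresponding Gumbel law has negligible mass and first moment outside $[-L,L/2]$. Integrating in $s$, averaging over $X$, and using Lemma 1 below $-L$, we conclude that
$$\mathbb EM\ge\gamma+\log K+\int\varphi\log F_*-o(1).$$
This proves (11) and Theorem 2. $\blacksquare$

### C.4 Proof of Corollary 1

For the standard Gaussian density $f$ on $\mathbb R^d$,
$$\|f\|_{d/(d+2)}=2\pi\Big(1+\frac2d\Big)^{(d+2)/2}=2\pi e\Big(1+\frac1d+O(d^{-2})\Big).$$
The error in Theorem 2 is uniform in $k$, so we may let $k\to\infty$ with $d$ fixed. Then $y\to0$, and eventually $\alpha=1$. By (1),
$$2\pi e\,Q_d\Big(1+\frac1d+O(d^{-2})\Big)=d+\log(\pi d)+1-2\gamma+o(1).$$
Dividing by the factor in parentheses gives $2\pi e\,Q_d=d+\log(\pi d)-2\gamma+o(1)$. $\blacksquare$
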